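\documentclass[a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Out}{\operatorname{Out}}

\title{Index Codes of Length $n-3$ and Alphabet Sizes of the Form $a^2+ab+b^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The length of an index code is at least $MAIS$, the size of a largest acyclic induced subgraph of the side-information graph. Choudhary, Gummadi and Krishnan introduced a family of problems with $n$ messages and $MAIS=n-3$, called Class $\mathbb I$, and showed that a subclass of it meets this bound over every finite field. In this work, we ask over which alphabets the whole class meets the bound, when arbitrary zero-error codes, linear or not, are allowed. We show that this happens exactly when the alphabet size is odd and of the form $a^2+ab+b^2$. The main step concerns one Class $\mathbb I$ problem, in which receiver $i\in\mathbb Z_8$ knows messages $i+1$ and $i+3$. It has a code of length $MAIS=5$ if and only if the alphabet size is of the form $a^2+ab+b^2$. The proof of necessity uses the classification of finite simple groups.
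\end{abstract}

\section{Introduction}
In Index Coding (IC) \cite{BiK,BBJK}, a source broadcasts to receivers that already hold some of its messages. We consider the single unicast case. There are $n$ messages $x_1,\dots,x_n$ from a finite alphabet $A$, and receiver $i$ demands $x_i$. The \emph{side-information graph} $G_{SI}$ has an edge $(j,i)$ whenever receiver $i$ knows $x_j$. An \emph{index code of length $l$} is a map $A^n\to A^l$ whose value, together with the side-information, lets every receiver recover its demand. No algebraic structure on $A$ is assumed.

A \emph{feedback set} is a set of vertices that meets every directed cycle of $G_{SI}$, and $\tau$ is the smallest size of such a set. Every index code has length at least $MAIS=n-\tau$ \cite{BBJK}. We call a problem \emph{solvable at size $s$} if it has an index code of length $n-\tau$ with $|A|=s\geq2$.

Binary linear codes meet the bound when $\tau\leq2$ \cite{Ong}. Choudhary, Gummadi and Krishnan \cite{CGK} studied $\tau=3$ through a duality with three-unicast network coding. Their \emph{Class $\mathbb I$} consists of the problems with $\tau=3$ that have a minimum feedback set for which all cycles meeting it exactly once share a vertex. For a subclass, Class $\mathbb I$a, they constructed linear codes of length $n-3$ over every finite field. By taking products, a Class $\mathbb I$a problem is solvable at every size.

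In this work we ask how much of this independence from the alphabet holds for Class $\mathbb I$ itself. A positive integer is \emph{Loeschian} if it equals $a^2+ab+b^2$ for some integers $a,b$. We prove the following.
\begin{itemize}
\item The Class $\mathbb I$ problem $\cM$, in which receiver $i\in\mathbb Z_8$ knows $x_{i+1}$ and $x_{i+3}$, is solvable at size $s$ if and only if $s$ is Loeschian (Theorem \ref{thmM}).
\item The sizes at which all Class $\mathbb I$ problems are solvable are exactly the odd Loeschian numbers $3,7,9,13,19,21,25,\dots$ (Theorem \ref{thmI}).
\end{itemize}
Thus the $MAIS$ bound is tight throughout Class $\mathbb I$, but a set of sizes of density zero serves the whole class. A short count shows that $\cM$ is not solvable at $s\equiv2\pmod3$. The work lies in excluding nonlinear codes at sizes such as $10$, $15$ and $55$.

The closest work on the positive side is by Cai and Han \cite{CaH}, who treated three-pair networks with a common bottleneck link. They characterized solvability, and showed that a solvable network of this kind has a linear solution over $\F_2$ or $\F_3$. The ternary case of our construction overlaps with that result. Our concern is the exact set of alphabet sizes for nonlinear codes. Results of this type are known for the Fano and non-Fano configurations, which require a power of two and an odd size respectively \cite{Mat,DFZ}, and related ones appear in \cite{CoZ,MaB}. Those converses recover a group operation from the code. The problem $\cM$ corresponds to the M\"obius--Kantor configuration, or MacLane matroid, whose codes need not be built from group tables (Remark \ref{remHall}). In the language of \cite{Mat}, we determine all degrees of the partition representations of this matroid. Loeschian numbers also occur as the orders of distributive Mendelsohn quasigroups \cite{DGM}, and we use that theorem in one case of our proof.

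The paper is organized as follows. Section \ref{sec2} collects facts on dual codes, Latin squares and finite groups. Section \ref{sec3} presents the two Class $\mathbb I$ problems that restrict the alphabet. Section \ref{sec4} proves the converse for $\cM$. Section \ref{sec5} reduces every Class $\mathbb I$ problem to five configurations and gives a code for each.

\subsection{Notations and Terminology}
Directed graphs have no loops or parallel edges, but may have cycles of length two. In a group, $x^y=y^{-1}xy$, and $C_\Gamma(a)$ is the centralizer of $a$ in $\Gamma$. Maps are composed from right to left. A group $\Gamma$ with trivial centre is identified with its inner automorphism group in $\Aut(\Gamma)$, and $\Out(\Gamma)=\Aut(\Gamma)/\Gamma$.

It is classical that $s$ is Loeschian if and only if every prime congruent to $2$ modulo $3$ occurs in $s$ to an even power. Equivalently, $s$ is a product of prime powers $q\not\equiv2\pmod3$. These $q$ are the orders of the finite fields that contain a root of $X^2-X+1$.

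\section{Preliminaries}
\label{sec2}
\subsection{The dual of an index code}
A \emph{dual code} for $G_{SI}$ is a set $\Omega\subseteq A^n$ on which each coordinate $x_i$ is a function of the coordinates known to receiver $i$. The following duality is well known; see \cite{Maz,ShD,CGK}.

\begin{lemma}
\label{dual}
A word of a dual code is determined by its coordinates on any feedback set. If $\tau=3$, the following also hold.
\begin{enumerate}
\item Solvability at size $s$ gives a dual code with $s^3$ words.
\item A three-dimensional linear dual code over $\F_q$ gives a linear index code of length $n-3$ over $\F_q$.
\item Solvability at sizes $s$ and $s'$ gives solvability at $ss'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The coordinates outside a feedback set can be computed in topological order. Each fibre of an index code is a dual code. If the length is $n-3$, some fibre has at least $s^3$ words, and hence exactly $s^3$. For (2), broadcast the coset $x+\Omega$. If $x_i=\lambda_i(x)$ on $\Omega$, where $\lambda_i$ is linear in the side-information, then the coset determines $x_i-\lambda_i(x)$. For (3), encode the two components of the messages separately.
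\end{IEEEproof}

\subsection{Latin squares}
A \emph{Latin square} is a set of triples $W\subseteq A_1\times A_2\times A_3$, with finite $A_i$, in which any two coordinates can be prescribed freely and determine the third. Fixing a symbol in one coordinate gives a bijection between the other two alphabets. We call it a \emph{row}, in either direction. The maps $R^{-1}R'$, for rows $R,R':A_1\to A_2$, generate a transitive group on $A_1$. This group and its analogue for rows $A_1\to A_3$ are the two \emph{multiplication groups} at $A_1$. An \emph{autotopism} is a triple of permutations of the $A_i$ that preserves $W$. Its components normalize the multiplication groups.

A \emph{congruence} is a triple of partitions of the $A_i$ which all rows carry to one another. Two triples that are equivalent in two coordinates are then equivalent in the third. We use two standard facts about congruences \cite{Bru}, which correspond to normal subloops when $W$ is written as the table of a loop. First, a partition of $A_1$ extends to a congruence if and only if both multiplication groups at $A_1$ preserve it. Second, the join and the meet of two congruences are congruences, and their block sizes satisfy
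\begin{equation}
\label{blocks}
k(B\vee B')\,k(B\wedge B')=k(B)\,k(B').
\end{equation}

A \emph{homotopy} from $W$ to a finite group is a triple of maps $f_i$ from $A_i$ to the group with $f_1(x_1)f_2(x_2)f_3(x_3)=1$ on $W$. The order of the three coordinates is immaterial, up to taking inverses. The fibres of the $f_i$ form a congruence. We call $W$ \emph{group-free} if all its homotopies are constant.

\subsection{Finite groups and quasigroups}
We use the following known results.
\begin{itemize}
\item[(K1)] Let a primitive permutation group have degree $s>1$, not a prime power. Its nontrivial normal subgroups are transitive and nonabelian, its centralizer in the symmetric group is trivial, and its point stabilizers are maximal and pairwise distinct. Also, two transitive groups that commute elementwise are regular \cite{DiM}.
\item[(K2)] Let $T$ be a nonabelian finite simple group and $a\in\Aut(T)$. If $a$ has order $2$, it commutes with some $T$-conjugate $a'\neq a$. If $a$ has order $3$, it has a $T$-conjugate $a'$ such that $\langle a,a'\rangle$ is not a $3$-group. These are Glauberman's $Z^*$-theorem \cite{Gla} and the Baer--Suzuki theorem \cite{Gor}, applied to $T\langle a\rangle$.
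\item[(K3)] For such $T$, either the commutator subgroup of $\Out(T)$ is cyclic, or $\Out(T)\cong S_4\times C$ with $C$ cyclic. This follows from the classification; see \cite[Theorem 2.5.12]{GLS} and \cite{Atl}. The second case occurs only for $T=P\Omega_8^+(q)$ with $q$ odd.
\item[(K4)] Suppose a finite quasigroup satisfies $x*x=x$ and $x*(y*x)=y$, and its left and right translations are automorphisms. Then its order is Loeschian \cite[Theorem 2.10]{DGM}.
\end{itemize}
The next lemma is also classical, and we include its proof.

\begin{lemma}
\label{split}
Let $F$ be a finite group with an automorphism $\alpha$ such that $\alpha^3=1$ and $x\,\alpha(x)\,\alpha^2(x)=1$ for all $x$. Then $F$ is nilpotent and $|F|$ is Loeschian.
\end{lemma}
\begin{IEEEproof}
In $F\rtimes\mathbb Z_3$, every element $\beta$ outside $F$ has order $3$. Letting $\beta$ act by conjugation, we get $x\,\beta(x)\,\beta^2(x)=1$. The same identity for $x^{-1}$ shows that $x$ commutes with $\beta(x)$. So $x$ commutes with all conjugates of $\alpha(x)$ and $\alpha^2(x)$, and hence with all its own conjugates. Thus $F$ is a product of abelian normal subgroups, and is nilpotent. For a prime $\ell\neq3$, the map $\alpha$ fixes only the identity in the Sylow $\ell$-subgroup, whose order is therefore $1$ modulo $3$.
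\end{IEEEproof}

\section{Two Class $\mathbb I$ Problems}
\label{sec3}
We begin with a symmetric description of the class.

\begin{lemma}
\label{terminals}
A problem with $\tau=3$ is in Class $\mathbb I$ if and only if it has four vertices, called terminals, such that every cycle contains at least two of them.
\end{lemma}
\begin{IEEEproof}
Each vertex of a minimum feedback set lies on a cycle that avoids the other two. So the shared vertex in the definition of Class $\mathbb I$ lies outside the feedback set, and can be added to it. Conversely, any three terminals form a feedback set, and a cycle that meets it once contains the fourth terminal.
\end{IEEEproof}

\subsection{A problem with seven receivers}
The problem $\cN$ has terminals $a,b,c,d$ and three more vertices $r_{ab},r_{bc},r_{ca}$. For $\{i,j,k\}=\{a,b,c\}$, receiver $r_{ij}$ knows messages $i$ and $j$, and receiver $k$ knows messages $r_{ij}$ and $d$. Receiver $d$ knows the three messages $r_{ij}$. Over $\F_3$, the equations $x_a+x_b+x_c+x_d=0$ and $x_{r_{ij}}=x_i+x_j$ define a three-dimensional dual code. Hence $\tau=3$ and $\cN$ is in Class $\mathbb I$. This is the non-Fano configuration, and the following argument is essentially that of \cite{Mat,DFZ}.

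\begin{lemma}
\label{odd}
If $\cN$ is solvable at size $s$, then $s$ is odd.
\end{lemma}
\begin{IEEEproof}
Take a dual code with $s^3$ words. Any three terminal coordinates are free and determine the word. So $x_d=D(x_a,x_b,x_c)$, where $D$ is bijective in each argument. Let $f(x_a,x_b)$ be the symbol at $r_{ab}$. For fixed $x_d$, the symbol $x_c$ is a function of $f$ that takes all $s$ values, and this function is therefore a bijection. Hence $D(x,y,z)=D(x',y',z)$ if and only if $f(x,y)=f(x',y')$. In particular, such an equality survives any change of the common argument $z$. The same holds in the other two positions.

Rename symbols so that $D(x,0,0)=D(0,x,0)=D(0,0,x)=x$, and put $x+y=D(x,y,0)$. Changing common arguments gives $D(x,0,z)=x+z$, and then $D(x,y,z)=D(x+y,0,z)=(x+y)+z$. It also gives $D(x,y,z)=D(x,y+z,0)$ and $D(x,y,0)=D(0,y,x)$. So $+$ is an abelian group operation. If $t$ had order $2$, the words given by $(t,t,t)$ and $(0,0,0)$ would agree at every $r_{ij}$ and differ at $d$. Hence $s$ is odd.
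\end{IEEEproof}

\subsection{A problem with eight receivers}
In $\cM$, receiver $i\in\mathbb Z_8$ knows $x_{i+1}$ and $x_{i+3}$. Every cycle alternates in parity and has length at least four, so it contains two even vertices. Let $\alpha\in\F_q$ satisfy $\alpha^2-\alpha+1=0$. Impose $x_0+x_2+x_4+x_6=0$, and $x_i=x_{i+1}+\alpha x_{i+3}$ for odd $i$. Then, for even $i$,
\begin{equation}
\label{linear}
x_{i+1}+(1-\alpha)x_{i+3}=x_{i+2}+x_{i+4}+x_{i+6}=-x_i.
\end{equation}
This is a three-dimensional dual code. By Lemmas \ref{dual} and \ref{terminals}, $\cM$ is in Class $\mathbb I$ and is solvable at every Loeschian size.

For the converse we relabel the receivers. Let $\xi$ be a primitive element of $\F_9$ with $\xi^2+\xi=1$, so that $1+\xi+\xi^3=0$. The map $i\mapsto\xi^i$ identifies $\mathbb Z_8$ with the set $P=\F_3^2\setminus\{0\}$ of \emph{points}. The sets $\{i,i+1,i+3\}$ become the eight triples of distinct points with sum zero, which we call \emph{lines}. Each point is on three lines. Two distinct points $u,v$ are collinear unless $v=-u$.

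\begin{definition}
An \emph{MK-code of order $s$} is a set $\Omega\subseteq\prod_{u\in P}A_u$ of $s^3$ words, where the $A_u$ are disjoint sets of size $s$, whose projection $W_L$ to each line $L$ is a Latin square.
\end{definition}

\begin{lemma}
\label{basis}
If $\cM$ is solvable at size $s$, there is an MK-code of order $s$. Every MK-code has the following properties.
\begin{enumerate}
\item The coordinates at three points that do not form a line are free and determine the word.
\item If two words agree at $u$, and $L,L'$ are distinct lines through $u$, then some word agrees with the first on $L$ and with the second on $L'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take a dual code with $s^3$ words. Each set $\{i,i+1,i+2\}$ is a feedback set. So is $\{i,i+3,i+6\}$, because multiplication by $3$ preserves the graph. Thus any two coordinates on a line take all $s^2$ values. One coordinate of the line is a function of the other two, so the projection has $s^2$ triples and is a Latin square.

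For (1), start from the three points and repeatedly add the third point of a line. We get a line $L$ and a point off it. That point is collinear with at least two points of $L$, so we reach at least six points. If some point were never reached, each line through it would contain another such point, giving four in all. So the three coordinates determine the word, and they are free because $|\Omega|=s^3$. For (2), prescribe two coordinates on $L$ and one on $L'\setminus\{u\}$.
\end{IEEEproof}

\begin{remark}
\label{remHall}
The squares $W_L$ need not be group tables. In a Hall triple system, any three points outside a common block generate a copy of the affine plane $\F_3^2$ (see \cite{DGM}). The homomorphisms from this plane to the system, restricted to $P$, form an MK-code. For a non-affine system, its squares are, up to renaming symbols, tables of a nonassociative loop.
\end{remark}

\section{The Alphabet Sizes of the Problem $\cM$}
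\label{sec4}
The main result of this paper is the following.

\begin{theorem}
\label{thmM}
An MK-code of order $s$ exists if and only if $s$ is Loeschian. The problem $\cM$ has an index code of length $5$ over an alphabet of size $s\geq2$ if and only if $s$ is Loeschian.
\end{theorem}

We first derive relations among the rows of an MK-code. We then show that a smallest counterexample has a single primitive multiplication group at each point (Proposition \ref{primitive}). This turns its symbols into automorphisms of one finite group (Proposition \ref{classes}). Finally, we show that no such group exists (Proposition \ref{nogroup}).

\subsection{Rows and multiplication groups}
Write $u\to v$ if $\det(u,v)=1$. Each line is then a directed triangle. The sets $p^+=\{u:p\to u\}$ and $p^-=\{u:u\to p\}$ are lines, $p^-=(-p)^+$, and every line has the form $p^+$. A symbol $c\in A_p$ defines a row on each line through $p$. We write $\phi_c$ for these three rows together, so that
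\[
\phi_{x_p}(x_u)=x_{-u-p}\qquad(x\in\Omega,\ u\in p^+).
\]
Thus $\phi_c$ maps the alphabets on $p^+$ to those on $p^-$.

\begin{lemma}
\label{rows}
Let $c\in A_p$ and $d\in A_{-p}$.
\begin{enumerate}
\item The map $\phi_c$ carries $W_{p^+}$ onto $W_{p^-}$.
\item The map $\theta=\phi_d\phi_c$ preserves the triples of $W_{p^+}$ and permutes its alphabets cyclically. We have $\theta^3=1$, and $y,\theta y,\theta^2y$ form a triple of $W_{p^+}$ for every symbol $y$ on $p^+$. Consequently $s\not\equiv2\pmod3$.
\item Write $p^-=\{u_0,u_1,u_2\}$ with $u_{j+1}=u_j+p$, and put $v_j=-p-u_j\in p^+$, with indices modulo $3$. For $w=(w_0,w_1,w_2)\in W_{p^-}$, the composite
\[
J(w)=\phi_{w_{j-1}}\phi_{w_j}:A_p\to A_{v_j}\to A_{-p}
\]
does not depend on $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use Lemma \ref{basis}(1). For (1), take the word containing $c$ and a given triple on $p^+$. For (2), the word containing $c$, $d$ and $y\in A_u$ has $\theta y$ at $u-p$, $\theta^2y$ at $u+p$, and $\theta^3y$ at $u$. So $\theta$ fixes exactly $s$ of the $s^2$ triples, and $s^2\equiv s\pmod3$. In (3), each composite sends $y\in A_p$ to the symbol at $-p$ of the word containing $w$ and $y$.
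\end{IEEEproof}

For collinear $u,v$, let $\Gamma_u^v$ be the multiplication group on $A_u$ defined by the rows $A_u\to A_v$. Every such row conjugates $\Gamma_u^v$ onto $\Gamma_v^u$. Call $\Gamma_u^v$ \emph{outgoing} if $u\to v$ and \emph{incoming} otherwise. Let $\Gamma_u$ be the group generated by all six groups at $u$. Lemma \ref{rows}(1), with $p=-u-v$, gives the following.
\begin{itemize}
\item[$(*)$] Every row $A_u\to A_v$ is a component of an isomorphism from the square on the line through $u,-v$ to the square on the line through $v,-u$. Hence every element of $\Gamma_u^v$ is a component of an autotopism of the former square.
\end{itemize}

\begin{lemma}
\label{groups}
Any two outgoing groups at $p$, together with any two incoming groups, generate $\Gamma_p$. If all eight squares are group-free, then $\Gamma_u^v=\Gamma_u$ for all collinear $u,v$.
\end{lemma}
\begin{IEEEproof}
Use the notation of Lemma \ref{rows}(3). Put $K_j=\Gamma_p^{v_j}$, and let $K$ be generated by all $J(w)^{-1}J(w')$. If $w,w'$ range over the triples with a given symbol in position $j-1$, these elements are $\phi_{w_j}^{-1}\phi_{w'_j}$, and they generate $K_j$. Given two triples and two positions, some third triple agrees with the first in one position and with the second in the other. So any two of the $K_j$ generate $K$. Exchanging the two coordinates of $\F_3^2$ preserves lines and reverses arrows, and gives the same conclusion for incoming groups. This proves the first claim.

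The line through $p$ and $-v_j$ contains $v_{j+1}$. By $(*)$, $K_j$ normalizes $K_{j+1}$, so each $K_j$ is normal in $K$. Fix $o\in W_{p^-}$. Then
\[
J(o)^{-1}J(w)=\big(\phi_{o_1}^{-1}\phi_{o_0}^{-1}\phi_{w_0}\phi_{o_1}\big)\big(\phi_{o_1}^{-1}\phi_{w_1}\big).
\]
The two factors lie in $K$ and depend only on $w_0$ and on $w_1$, respectively. Modulo $K_0$, the left side depends only on $w_2$. This gives a homotopy from $W_{p^-}$ to $K/K_0$. If it is constant, then $K=K_0$, and likewise $K=K_1=K_2$.

Now take triples with a given symbol $w_j$ in position $j$. The formula for $J$ shows that $\phi_{w_j}$ conjugates $K_{j+1}$ onto $\Gamma_{v_j}^{-p}$. It also conjugates $K_j$ onto $\Gamma_{v_j}^{p}$. Hence $\Gamma_v^p=\Gamma_v^{-p}$ whenever $p\to v$. So every incoming group equals an outgoing group, and all six coincide.
\end{IEEEproof}

\subsection{Reduction to a primitive group}
For the rest of this section, suppose that $\Omega$ is an MK-code whose order $s$ is not Loeschian, with $s$ as small as possible. By Lemma \ref{rows}(2), $s$ is not a prime power.

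\begin{proposition}
\label{primitive}
Every $\Gamma_u$ is primitive, and $\Gamma_u^v=\Gamma_u$ for all collinear $u,v$.
\end{proposition}
\begin{IEEEproof}
Call a partition of $A_u$ \emph{stable} if $\Gamma_u$ preserves it. All rows $A_u\to A_v$ carry a stable partition to the same partition of $A_v$. The image is part of a congruence on the line through $u,v$, so both groups of that line at $v$ preserve it. By $(*)$, so do both groups of the line through $v,-u$. The image is therefore stable, by Lemma \ref{groups}.

\emph{Step 1: A congruence preserved by $\theta$.} Suppose there is a stable partition with block size $1<k<s$, and choose one with $k$ smallest. Extend it to a congruence $B$ of a square $W_{p^+}$, and take $\theta=\phi_d\phi_c$ as in Lemma \ref{rows}. The congruences $B$, $\theta B$ and $C=B\vee\theta B$ have stable components. If $y,y'$ are $B$-equivalent, the triples $(y,\theta y,\theta^2y)$ and $(y',\theta y',\theta^2y')$ are $C$-equivalent in two coordinates, hence in the third. So $\theta^2B$ refines $C$, and it follows that $\theta C=C$.

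\emph{Step 2: Extension to all eight points.} Put the congruence $\phi_cC$ on $p^-$. Call a collinear pair \emph{consistent} if its rows carry the partition at one point to the partition at the other. Since $\phi_d\phi_cC=C$, all collinear pairs in $p^+\cup p^-$ are consistent.

Let $t\in\{p,-p\}$. Each $u\in p^+\cup p^-$ induces a partition of $A_t$ through the rows $A_u\to A_t$. The points $u$ and $-u-t$ induce the same partition, since they form a consistent pair on a line through $t$. So do $u$ and $-u$. To see this, assume $u\to t$. By Lemma \ref{rows}(3), a composite of rows $A_u\to A_t\to A_{-u}$ equals a composite through another point of $u^+$, and that point lies in $p^+\cup p^-$. The moves $u\mapsto-u-t$ and $u\mapsto-u$ connect all six points. We thus obtain partitions at $p$ and $-p$ that make every collinear pair consistent.

\emph{Step 3: Primitivity.} Let $k'\geq k$ be the block size of $C$. Replacing each symbol by its block gives an MK-code of order $s/k'$. The words equivalent to a fixed word in every coordinate form an MK-code of order $k'$. In both cases the number of words is correct, since three coordinates that do not form a line are free and determine the rest. If $k'<s$, both orders are Loeschian, and so is $s$. If $k'=s$, then $B\neq\theta B$. The choice of $k$ then makes $B\wedge\theta B$ trivial, and (\ref{blocks}) gives $s=k^2$, which is Loeschian. These contradictions show that each $\Gamma_u$ is primitive.

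\emph{Step 4: The squares are group-free.} Let $L=\{u,v,v'\}$ be a line. Call two symbols of $A_u$ equivalent if no homotopy of $W_L$ separates them. This partition is preserved by $\Gamma_u^v$, by $\Gamma_u^{v'}$, and by the autotopisms of $W_L$. By $(*)$, it is also preserved by $\Gamma_u^{-v}$ and $\Gamma_u^{-v'}$. So it is stable by Lemma \ref{groups}.

If $W_L$ is not group-free, primitivity forces this partition to consist of singletons. A product of homotopies then gives a homotopy with all $f_i$ injective. Write $L=p^+$, order its coordinates cyclically along $\theta$, and choose a triple fixed by $\theta$, with image $(g_1,g_2,g_3)$. Replacing the $f_i$ by $f_1g_1^{-1}$, $g_1f_2g_3$ and $g_3^{-1}f_3$, we may assume this image is $(1,1,1)$. The images $F_i$ of the $f_i$ have size $s$, contain $1$, and satisfy $F_1F_2=F_3^{-1}$. They therefore all equal one group $F$, and $W_L$ becomes $\{(x,y,z):xyz=1\}$.

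The components $\alpha_1,\alpha_2,\alpha_3$ of $\theta$ fix $1$ and satisfy $\alpha_1(x)\alpha_2(y)=\alpha_3((xy)^{-1})^{-1}$. Putting $x=1$ or $y=1$ shows that they are one automorphism $\alpha$ of $F$. Lemma \ref{rows}(2) gives $\alpha^3=1$ and $x\,\alpha(x)\,\alpha^2(x)=1$. By Lemma \ref{split}, $s$ is Loeschian, a contradiction. So all the squares are group-free, and Lemma \ref{groups} completes the proof.
\end{IEEEproof}

\subsection{Symbols as automorphisms}
The next construction is in the spirit of the passage from Moufang loops to groups with triality \cite{Dor}.

\begin{proposition}
\label{classes}
There is a finite group $\Gamma$ with trivial centre, and a $\Gamma$-conjugacy class $\cA_u\subseteq\Aut(\Gamma)$ of size $s$ for each $u\in P$, with the following properties.
\begin{enumerate}
\item[(A1)] $\Gamma$ acts faithfully and primitively on $\cA_u$. For each $a\in\cA_u$, the elements $a^{-1}a'$ with $a'\in\cA_u$ generate $\Gamma$.
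\item[(A2)] If $a\in\cA_u$ and $a'\in\cA_{-u}$, then $(aa')^3=1$.
\item[(A3)] If $u,v$ are collinear, $a\in\cA_u$ and $b\in\cA_v$, then $aba=bab$ and $(ab)^6=1$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: Autotopisms.} Suppose an autotopism of $W_L$ is trivial in one coordinate. Its other components $g_u,g_v$ satisfy $g_vR=Rg_u$ for every row $R:A_u\to A_v$. So $g_u$ centralizes $\Gamma_u^v=\Gamma_u$, and the autotopism is trivial by (K1). Thus an autotopism is determined by any one component.

Call an autotopism \emph{inner} if its components lie in the groups $\Gamma_u$. The autotopisms $\phi_c^{-1}\phi_{c'}$ of $W_{p^+}$ are inner, and their components at $u$ generate $\Gamma_u$. Hence each element of $\Gamma_u$ extends to exactly one autotopism on each line through $u$, and this autotopism is inner.

\emph{Step 2: The group.} Let $\Gamma$ be the subgroup of $\prod_u\Gamma_u$ that preserves $\Omega$. By Step 1, each projection $\Gamma\to\Gamma_p$ is injective. To see that it is onto, extend $g\in\Gamma_p$ along a line $\{p,v,v'\}$ with $v\in p^+$ and $v'\in p^-$. Extend the components at $v$ and $v'$ to autotopisms $g^+$ of $W_{p^+}$ and $g^-$ of $W_{p^-}$. For $c\in A_p$, the identity $g^-\phi_c=\phi_{g(c)}g^+$ holds on $A_v$, and hence on all three alphabets by Step 1.

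A word is specified by a symbol $c$ at $p$ and a triple $w$ on $p^+$. The permutation $(c,w)\mapsto(g(c),g^+(w))$ of $\Omega$ therefore acts as $g^-$ on $p^-$. It preserves agreement of words on any line through $-p$, as this is decided by the other two points of the line. By Lemma \ref{basis}(2), it preserves agreement at $-p$. So it also induces a permutation of $A_{-p}$, which lies in $\Gamma_{-p}$ by Step 1. Thus $\Gamma\cong\Gamma_p$ for every $p$.

\emph{Step 3: The classes.} For $c\in A_p$ and $g\in\Gamma$, the map $\phi_cg\phi_c^{-1}$ is an inner autotopism of $W_{p^-}$. It is the restriction of a unique element $\sigma_c(g)\in\Gamma$. This defines $\sigma_c\in\Aut(\Gamma)$, and we put $\cA_p=\{\sigma_c:c\in A_p\}$. Since $\phi_{g(c)}=g\phi_cg^{-1}$, we have $\sigma_{g(c)}=g\sigma_cg^{-1}$. Also, $\sigma_c^{-1}\sigma_{c'}$ is the element of $\Gamma$ that acts as $\phi_c^{-1}\phi_{c'}$ on $p^+$. These elements generate $\Gamma$ and are nontrivial for $c\neq c'$. This proves (A1). Lemma \ref{rows}(2) gives (A2).

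\emph{Step 4: The relations on a line.} Fix a word $x$, and abbreviate $\sigma_{x_u}$ to $\sigma_u$. By Lemma \ref{rows}(3), the product $\rho_L=\sigma_u\sigma_v$ is the same for all three arrows $u\to v$ of a line $L$. Equalities $ab=bc=ca$ imply $aba=bab$, which gives the first part of (A3).

Suppose $p\to v'$, and choose $v\in p^+$ with $v\to v'$. Then
\[
\sigma_p\rho_{p^+}=\sigma_p\sigma_v\sigma_{v'}=\rho_{(v')^-}\sigma_{v'}.
\]
Any two collinear points have a common out-neighbour, so all these products equal one element $\gamma$. For $L=p^+=(-p)^-$ we get $\gamma=\sigma_p\rho_L=\rho_L\sigma_{-p}$, and so $\sigma_p\gamma=\gamma\sigma_{-p}$. Hence $\gamma^2$ commutes with every $\sigma_u$, and
\[
\rho_L^2=\sigma_p^{-1}\gamma^2\sigma_{-p}^{-1}=\gamma^2(\sigma_{-p}\sigma_p)^{-1}.
\]
By (A2), $\rho_L^6=\gamma^6$ for every line $L$. So $\gamma^6$ is the same for words that agree on a line. By Lemma \ref{basis}, it is the same for words that agree at a point, and then for all words. Replacing $x$ by $g(x)$ conjugates $\gamma^6$ by $g$. Thus $\gamma^6$ centralizes $\Gamma$, and is the identity. This proves (A3).
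\end{IEEEproof}

\subsection{Excluding the group}
Let $\Gamma$ be as in Proposition \ref{classes}, and write $H_a=C_\Gamma(a)$ for $a\in\cA_u$. By (K1), these subgroups are maximal, and distinct for distinct elements of $\cA_u$. Every nontrivial power of $a$ therefore has centralizer $H_a$ in $\Gamma$.

Let $v$ be collinear with $u$, and let $b\in\cA_v$. The element $\Delta=aba$ conjugates $a$ to $b$, and $\Delta^2=(ab)^3$. If $a'=am\in\cA_u$, then expanding $a'ba'=ba'b$ gives
\begin{equation}
\label{braid}
m^b=m^{ba}\,m.
\end{equation}

\begin{lemma}
\label{simple}
The group $\Gamma$ is nonabelian simple.
\end{lemma}
\begin{IEEEproof}
The socle of $\Gamma$ is characteristic and is transitive on $\cA_u$. So it contains every $a^{-1}a'$, and equals $\Gamma$ by (A1). By (K1), $\Gamma$ is a direct product of transitive nonabelian simple groups. Suppose there is more than one factor. Each factor is then regular, and so is the product of the remaining factors. Hence $\Gamma=T\times T'$ with $T,T'$ simple, and $H_a$ projects onto both factors.

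An automorphism that preserves the factors and centralizes $H_a$ is trivial. So every element of every $\cA_u$ exchanges the factors. Let $a\in\cA_u$ and $a'\in\cA_{-u}$, and let $\alpha$ be the restriction of $aa'$ to $T$. For $g\in T$, the element $a^ga'=g^{-1}(aga^{-1})aa'$ induces $g^{-1}\alpha$ on $T$. By (A2), $(g^{-1}\alpha)^3=1$ for all $g\in T$. Lemma \ref{split} makes $T$ nilpotent, a contradiction.
\end{IEEEproof}

\begin{lemma}
\label{order}
The order of $a\in\cA_u$ is not divisible by $6$.
\end{lemma}
\begin{IEEEproof}
Suppose it is, and let $j$ be the involution in $\langle a\rangle$. By (K2), $j$ commutes with some $j'=j^g\neq j$, where $g\in\Gamma$. Put $a'=a^g\neq a$. The element $jj'$ lies in $C_\Gamma(j)=H_a$, so $a$ commutes with $j'$. Hence $a$ normalizes $C_\Gamma(j')=H_{a'}$. The element $(a')^a\in\cA_u$ thus has the same centralizer as $a'$, and equals $a'$.

So $m=a^{-1}a'\neq1$ satisfies $m^a=m$. Take $b$ and $\Delta$ as above, and put $e=m^{ba}=m^\Delta$. From (\ref{braid}) and $aba=bab$ we obtain
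\[
m^b=em,\qquad e^b=e,\qquad e^a=em^{-1}.
\]
Substitution shows that $a$ and $b$ both fix $\kappa=em^{-1}e^{-1}m$, and that $m^{\Delta^2}=e^{bab}=\kappa m^{-1}$. Hence $m^{\Delta^4}=\kappa m\kappa^{-1}$. Since $\Delta^4=1$, the element $\kappa$ commutes with $m$, and so also with $e=m^\Delta$. Thus $E=\langle m,e\rangle\leq\Gamma$ is nilpotent. Moreover, $a$ centralizes both the normal subgroup $Z=\langle m,\kappa\rangle$ and the quotient $E/Z$.

Let $h$ lie in the Sylow $\ell$-subgroup of $E$, for any prime $\ell$. Then $a^h=az$, where $z=(h^a)^{-1}h\in Z$ is an $\ell$-element that commutes with $a$. So $h$ centralizes $a^{\ell^k}$ for large $k$. This power is nontrivial, because $6$ divides the order of $a$. Hence $h\in H_a$. It follows that $E\leq H_a$, so $e^a=e$ and $m=1$, a contradiction.
\end{IEEEproof}

\begin{proposition}
\label{nogroup}
The group $\Gamma$ of Proposition \ref{classes} cannot exist.
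\end{proposition}
\begin{IEEEproof}
All elements of $\cA_u$ have one image $\bar a_u$ in $\Out(\Gamma)$. Suppose $\bar a_u=\bar a_v$ for collinear $u,v$. Then $\Delta\in\Gamma a^3$, so $\cA_u=\cA_v$. The operation $a*b=aba^{-1}$ on this class is idempotent, and (A3) gives $a*(b*a)=b$. Its left translations are automorphisms, and its right translations are their inverses. By (K4), $s$ is Loeschian, a contradiction.

So collinear points have distinct images. These images do not commute, since commuting elements with $aba=bab$ are equal. For each $p$, the four points of $p^+\cup\{p\}$ are pairwise collinear, and so are those of $p^+\cup\{-p\}$. We now apply (K3).

\emph{Case 1: The commutator subgroup of $\Out(\Gamma)$ is cyclic.} For collinear $u,v$, this subgroup contains $d=\bar a_u^{-1}\bar a_v$. Write $d^{\bar a_u}=d^k$. The relation $aba=bab$ gives $d^{k^2-k+1}=1$. If a prime $\ell\neq3$ divided the order of $d$, then $k$ would have order $6$ modulo $\ell$, contrary to Lemma \ref{order}. Also, $9$ never divides $k^2-k+1$. So $d^3=1$. Four pairwise collinear points then have distinct images in one coset of a group of order at most $3$, which is impossible.

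\emph{Case 2: $\Out(\Gamma)=S_4\times C$.} All the elements of the classes $\cA_u$ are conjugate in the group that they generate. So the $\bar a_u$ share their component in $C$. Their components in $S_4$ are $3$-cycles, because no other class of $S_4$ has four pairwise noncommuting elements. The group $U$ generated by the $\bar a_u$ thus lies in $A_4\times C$, and the $\bar a_u$ lie in one coset of the Klein four-group $V$. This coset has four elements, so $\bar a_p=\bar a_{-p}$ for all $p$. In $U=V\langle\bar a_p\rangle$, the centralizer of $\bar a_p$ is $\langle\bar a_p\rangle$. Hence $a\in\cA_p$ is conjugate to an element of $\cA_{-p}$ under $\langle a\rangle\Gamma$, and $\cA_p=\cA_{-p}$.

By (A2), $(aa')^3=1$ for all $a,a'\in\cA_p$. In particular $a^6=1$. The order of $a$ is divisible by $3$, so $a^3=1$ by Lemma \ref{order}. For $m=a^{-1}a'$, the equations $(am)^3=(a^2m)^3=1$ read
\[
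m^{a^2}m^am=1,\qquad m^am^{a^2}m=1.
\]
So $M=\langle m,m^a,m^{a^2}\rangle$ is abelian, and $y\,y^ay^{a^2}=1$ on $M$. Let $M_0$ be the subgroup of its elements of order prime to $3$. Since $\langle a,a'\rangle=M\langle a\rangle$, (K2) shows that $M_0\neq1$ for some $a'$.

The element $a$ fixes only the identity of $M_0$. So $y\mapsto a^{-1}a^y$ permutes $M_0$, and $aM_0\subseteq\cA_p$. Fix $v$ collinear with $p$, and let $b\in\cA_v$. By (\ref{braid}), $y^b=y^{ba}y$ for all $y\in M_0$. Applying this to a product $yz$ shows that $M_0$ commutes with $M_0^{ba}$. In the abelian group $M_0M_0^{ba}$, written additively, we have $y^{ba}=y^b-y$. Therefore
\begin{align*}
y^{b^2}&=y^{bab}+y^b=y^{aba}+y^b=y^{ab}-y^a+y^b,\\
y^{ba^2}&=y^{ba}-y^a=y^b+y^{a^2},\\
y^{ba^2b}&=(y+y^a+y^{a^2})^b-y^a=-y^a.
\end{align*}
So $\delta=(ba^2)^2=(ab)^3$ inverts every element of $M_0$.

Keep $a$ fixed and let $a'$ vary. The groups $M_0$ generate a subgroup that is normalized by $H_a$ and is not contained in $H_a$. By maximality of $H_a$ it is normal in $\Gamma$, and so it equals $\Gamma$. The automorphism $\delta$ inverts these generators for every $b\in\cA_v$. Hence it does not depend on $b$. By symmetry, $\delta=(ab)^3=(ba)^3$ does not depend on $a$ either. It therefore centralizes $\Gamma$, and $\delta=1$.

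We conclude that $(a^{-1}b)^2=1$ for all $a\in\cA_p$ and $b\in\cA_v$. Applying this to $b$ and to $b'\in\cA_v$ shows that $a^{-1}b$ inverts $b^{-1}b'$. These elements generate $\Gamma$, so $a^{-1}b$ does not depend on $a$. This contradicts $|\cA_p|=s>1$.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{thmM}}
Propositions \ref{primitive}--\ref{nogroup} show that every MK-code has Loeschian order. By Lemma \ref{basis}, $\cM$ is solvable only at Loeschian sizes. Conversely, (\ref{linear}) and Lemma \ref{dual} give an index code at each Loeschian size $s\geq2$, and Lemma \ref{basis} gives an MK-code. Order $1$ is trivial.

\section{Codes for All Class $\mathbb I$ Problems}
\label{sec5}
We now show that $\cM$ and $\cN$ account for every size that fails somewhere in Class $\mathbb I$.

\begin{theorem}
\label{thmI}
Let $s\geq2$. All Class $\mathbb I$ problems (with $\tau=3$) have index codes of length $n-3$ over an alphabet of size $s$ if and only if $s$ is odd and Loeschian. Moreover, each Class $\mathbb I$ problem is solvable at every odd size or at every Loeschian size.
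\end{theorem}

Call a graph with four designated terminals \emph{admissible} if $\tau\geq3$ and every cycle contains at least two terminals. Its other vertices are \emph{relays}, and they induce an acyclic graph.

\begin{definition}
A \emph{sum code} over $\F_q$ assigns to each vertex a linear form in four indeterminates, one for each terminal. Terminal $a$ sends its indeterminate $y_a$. Each relay sends a linear combination of the forms sent by its in-neighbours. For each terminal $a$, the form $\sum_{b\neq a}y_b$ must be a linear combination of the forms sent by its in-neighbours.
\end{definition}

Evaluating a sum code on the vectors with $\sum_ay_a=0$ gives a three-dimensional linear dual code. So it is enough to construct sum codes.

\subsection{Reduction of the relays}
An admissible graph is \emph{reduced} if every relay has two terminals as its only in-neighbours and the other two as its only out-neighbours, and no two relays have the same in-neighbours. The relay with in-neighbours $a,b$ is denoted by $r_{ab}$.

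\begin{lemma}
\label{reduce}
For every admissible graph $G$ there is a reduced graph $G'$ such that, for each $q\geq3$, a sum code for $G'$ over $\F_q$ gives one for $G$.
\end{lemma}
\begin{IEEEproof}
We use two operations that decrease the number of relays. In both, every feedback set of the new graph is a feedback set of the old one, so $\tau\geq3$ is preserved.

\emph{Stage I.} If a relay has at most one in-neighbour or at most one out-neighbour, delete it and join each of its in-neighbours to each of its out-neighbours. No loop appears, since a relay lies on no cycle of length two. Every new cycle is an old cycle with the relay omitted, so the graph stays admissible. A sum code lifts to the old graph: the relay sends zero, copies its only input, or forms the combination needed by its only out-neighbour.

\emph{Stage II.} Suppose every relay has at least two in-neighbours and at least two out-neighbours. For a relay $v$, let $I(v)$ be the set of terminals that reach $v$ through relays only, and let $O(v)$ be the set of terminals reached from $v$ in this way. These sets are disjoint, since no cycle contains just one terminal. Following edges backwards or forwards among the relays for as long as possible shows that each has at least two elements. So they are complementary pairs. An edge $(v,v')$ between relays gives $I(v)\subseteq I(v')$, and hence equality. Thus the set $R$ of relays with $I(v)=\{a,b\}$ is entered only from $a,b$, and is left only towards the other terminals $c,d$.

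If $|R|\geq2$, replace $R$ by the four edges from $\{a,b\}$ to $\{c,d\}$. The new graph is admissible. To lift a sum code, we show that $R$ can deliver any two forms $g_c,g_d$ in $y_a,y_b$ to $c$ and $d$. Let $v',v$ be the last two vertices of $R$ in a topological order. Then $v$ has edges to $c$ and $d$, and $v'$ has an edge to one of them, say $d$. Choose a form $g\neq0$ of which $g_c$ is a multiple.

Let $z,z'$ be two in-neighbours of $v$. There are two vertex-disjoint paths from $\{a,b\}$ to $\{z,z'\}$ within $R\cup\{a,b\}$. They are found backwards, by repeatedly replacing the later vertex of the current pair by an in-neighbour different from the other vertex. So the determinant of the forms at $z,z'$ is a nonzero polynomial in the edge coefficients. The determinant of $g$ and the form at $v'$ is also a nonzero polynomial, because $v'$ can be made to send either $y_a$ or $y_b$.

Each determinant has degree at most one in each coefficient, since a coefficient enters the corresponding matrix linearly through a term of rank at most one. As $q\geq3$, some choice of coefficients makes both determinants nonzero. Now let $v$ send $g$. Then $c$ obtains $g_c$, and $d$ obtains both $y_a$ and $y_b$.

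When neither operation applies, the graph is reduced.
\end{IEEEproof}

\subsection{The five configurations}
For a reduced graph, let $\Lambda$ be the undirected graph on the terminals with an edge $ab$ for each relay $r_{ab}$. We use the following form of the crosspath lemma of \cite{CGK}.
\begin{itemize}
\item[(C)] For distinct terminals $a,c$, there is an edge $(a,c)$ or a relay $r_{ab}$ with $b\neq c$.
\end{itemize}
Indeed, if (C) failed, the other two terminals would form a feedback set.

\begin{proposition}
\label{configs}
If $\Lambda$ contains a $4$-cycle, the reduced graph has a sum code over every $\F_q$ with $q\not\equiv2\pmod3$. Otherwise it has a sum code over every $\F_q$ with $q$ odd.
\end{proposition}
\begin{IEEEproof}
Every graph on four vertices falls under one of the configurations below. Relays that are not mentioned send zero. Whenever a terminal needs $y_a$ and receives from no relay $r_{ab}$, property (C) supplies a direct edge. In Configurations 2--5, $q$ is odd.

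\emph{Configuration 1: $\Lambda$ contains a $4$-cycle.} Number the terminals cyclically, and let $r_{i,i+1}$ send $y_i+\alpha y_{i+1}$, where $\alpha^2-\alpha+1=0$. Each terminal decodes as in (\ref{linear}).

\emph{Configuration 2: $\Lambda$ contains a triangle $abc$.} Its three relays send the sums of their inputs, and every relay fed by $d$ sends $y_d$. Terminal $d$ takes half the sum of the three forms of the triangle. Every other terminal receives the form of the opposite side, and obtains $y_d$ by (C).

\emph{Configuration 3: $\Lambda$ is a matching, possibly empty.} Every relay sends the sum of its inputs.

\emph{Configuration 4: $\Lambda$ is a star with three edges and centre $b$.} Each relay $r_{ab}$ sends $y_a+y_b/2$. Each leaf adds the two relay forms it receives.

\emph{Configuration 5: $\Lambda$ is a path with edges $ab,bc$ or $ab,bc,cd$.} Call this labelling \emph{tight} if $d$ has no terminal in-neighbour, and neither $a$ nor $b$ is an in-neighbour of $c$.

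Suppose some labelling is tight. Then $(b,a)$ is an edge. Otherwise, deleting $r_{ab}$ and $r_{bc}$ would leave an acyclic graph with topological order $d,c,r_{cd},a,b$, where $r_{cd}$ is omitted if absent. Let $r_{ab}$ send $y_a+y_b$, let $r_{bc}$ send $y_c$, and let $r_{cd}$, if present, send $y_c+y_d$. All terminals can decode, with $a$ using the edge $(b,a)$.

Now suppose that neither of the two labellings is tight, and that the path has two edges. If $d$ has a terminal in-neighbour, both relays send sums, and $d$ recovers $y_a,y_b,y_c$ separately. Otherwise they send $y_a+y_b/2$ and $y_b/2+y_c$, which $d$ adds. In this case $c$ knows $y_a$ or $y_b$ directly, and so recovers both. In the same way $a$ recovers $y_b$ and $y_c$.

Finally, suppose that neither labelling is tight and the path has three edges. Let $r_{bc}$ send $y_b-y_c$. If $d$ has a terminal in-neighbour, let $r_{ab}$ send $y_a+y_b$. This serves $c$, and $d$ recovers $y_a,y_b,y_c$ separately. Otherwise let $r_{ab}$ send $y_a+2y_b$. Then $d$ subtracts $y_b-y_c$ from this form, while $c$ knows $y_a$ or $y_b$ directly and recovers both. Choose the form at $r_{cd}$ by the same rule for the reversed path. This serves $a$ and $b$.
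\end{IEEEproof}

\subsection*{Proof of Theorem \ref{thmI}}
By Lemma \ref{terminals}, Lemma \ref{reduce} and Proposition \ref{configs}, a Class $\mathbb I$ problem has a sum code over every field of odd order, or over every field of order $q\not\equiv2\pmod3$. By Lemma \ref{dual}, it is solvable at every odd size or at every Loeschian size. In both cases it is solvable at every odd Loeschian size. Conversely, if all Class $\mathbb I$ problems are solvable at size $s$, then $s$ is odd by Lemma \ref{odd} and Loeschian by Theorem \ref{thmM}.

\section{Discussion}
We have determined the alphabet sizes at which the $MAIS$ bound is met throughout Class $\mathbb I$. Every problem in the class has a ternary linear code of length $n-3$, while the binary result of \cite{CGK} does not extend to the whole class. With messages of $t$ bits, $\cN$ never has a code of $4t$ bits, and $\cM$ has a code of $5t$ bits exactly when $t$ is even. These statements concern meeting the bound exactly, and do not restrict the rates that can be approached asymptotically.

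Two questions remain open. We have not listed the sets of sizes that can occur for an individual Class $\mathbb I$ problem. We also do not know whether Theorem \ref{thmM} can be proved without the classification of finite simple groups, which enters through (K3).

\end{document}
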